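\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\tV}{\widetilde{V}}
\newcommand{\ta}{\widetilde{a}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}
\title{Recovering a Startup's View of Competition Risk\\ from Its Abandonment Strategy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks whether a startup's abandonment strategy reveals when it expects a competitor to arrive. We use the lognormal model of Leung and Li, with known linear profits and a competitor that strictly reduces revenue, and allow any arrival time with a bounded continuous hazard rate. The strategy is a time-dependent price boundary, which we take to be known at all times and locally Lipschitz. The latter property holds whenever the hazard rate is Lipschitz. We prove that the boundary determines the arrival law up to at most one real parameter, and that it determines the hazard rate from the first time it lies at or below the post-competition abandonment threshold. If that time is positive and finite, and the hazard rate is positive up to and including it, the remaining parameter cannot be recovered. We also find all arrival laws in this class that lead to a constant threshold. They need not be exponential.
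\end{abstract}

\noindent\textbf{Mathematics Subject Classification (2020):} 60G40, 35R30, 35R35, 91G50

\section{Introduction}

A young firm that has a market to itself must decide how long to tolerate losses. Its answer depends on when it expects a rival to appear. Investors and lenders would like to know this expectation, but past data say little about it, since the first rival enters a new market only once. The firm's operating plan is a more promising source of information. For each age of the firm, the plan specifies a price at which the project will be abandoned.

\citet{LL} solve the abandonment problem when the competitor arrives at a constant rate. They show that the pre-competition threshold can lie on either side of the post-competition threshold. In one of their numerical examples, it rises past the post-competition threshold as the arrival rate grows, and then falls back toward it. Two firms with very different expectations can therefore follow the same strategy. Once the arrival rate may vary over time, one might expect a large family of such firms.

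In this paper, we determine how large that family can be. We keep the lognormal price and the linear profits of \citet{LL}, treat their parameters as known, and assume that the competitor strictly reduces revenue. The arrival time may have any bounded continuous hazard rate. We are given the firm's entire abandonment boundary, assumed locally Lipschitz, and look for all arrival laws that make it optimal.

Our main result is that these laws form a point or a line segment. The boundary and a single number, the expected discount factor at the competitor's arrival, determine the law. Moreover, once the boundary has been at or below the post-competition threshold, the hazard rate is determined at all later times, however often the boundary crosses that threshold afterwards. In particular, a boundary that starts at or below the threshold determines the law completely. This is sharp: if the boundary starts above the threshold and reaches it in finite time, and the hazard rate is positive on this closed period, then there is a whole segment of laws. As an application, we show that a constant threshold can only come from a survival function that is exponential, a combination of two exponentials, or the confluent form of such a combination.

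In the literature, the closest result we know is that of \citet{KS}. On a finite horizon, they construct a time-dependent payment that makes a given stopping boundary optimal, and prove that it is unique up to an additive constant. \citet{FSS} relate decision boundaries to time-dependent costs of deliberation. In these problems the unknown is added to the payoff. Here it multiplies the payoff, its derivative appears with a coefficient that may vanish, and there is no terminal date from which to work backward. The recovery of time preferences from choices has been studied in discrete time by \citet{MT}, \citet{DNP} and \citet{HS}. \citet{AD} show that an exclusion restriction may leave several values of a scalar discount factor. \citet{QS} study the forward question of how discounting affects stopping. We are not aware of an earlier nonparametric identification result for the time of a change in profits. Our proofs adapt several classical devices: Hopf's boundary lemma, doubling of variables, sliding a comparison function, and Doeblin's contraction argument. See \citet{Lieberman} for the parabolic theory and \citet{PS} for optimal stopping.

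Section \ref{sec:form} sets up the model, and Section \ref{sec:exit} describes the optimal abandonment strategy. Section \ref{sec:inverse} contains the identification results. Constant thresholds and examples are discussed in Section \ref{sec:examples}, and Section \ref{sec:end} concludes. The proofs are collected in the Appendix.

\section{Problem Formulation}\label{sec:form}

The firm enters the market at time $0$ and discounts at rate $\rho$. The price of its output satisfies
\begin{equation}
dX_t=\mu X_t\,dt+\sigma X_t\,dB_t,\qquad \sigma>0,\quad 0<\mu<\rho .
\end{equation}
We write $L=\frac12\sigma^2x^2\partial_{xx}+\mu x\partial_x$, and $\E_{t,x}$ for expectation given $X_t=x$. Stopping times refer to the filtration of $X$ and may be infinite. The profit rates before and after the competitor's arrival are, respectively,
\begin{equation}
f(x)=x-K,\qquad g(x)=\alpha x-\beta,\qquad K,\beta>0,\quad 0<\alpha<1 .
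\end{equation}
These assumptions hold throughout, and the six parameters are fixed and known. The profit lost to competition is the increasing function
\[
\ell(x)=f(x)-g(x)=(1-\alpha)x-(K-\beta).
\]

Let $k_1$ be the negative root of $\frac12\sigma^2k(k-1)+\mu k=\rho$. After the competitor has arrived, the firm abandons when the price falls to $\ta$, and its value is $\tV$, where
\begin{equation}\label{eq:tV}
\ta=\frac{\rho-\mu}{\rho}\,\frac{k_1}{k_1-1}\,\frac{\beta}{\alpha},\qquad
\tV(x)=\left(\frac{\alpha x}{\rho-\mu}-\frac{\beta}{\rho}-\frac{\alpha\,\ta^{1-k_1}x^{k_1}}{k_1(\rho-\mu)}\right)\ind_{\{x>\ta\}};
\end{equation}
see \citet[Proposition 3.1]{LL}. The function $\tV$ is convex and $C^1$, and $\tV'$ is positive and concave on $(\ta,\infty)$. In addition, $g(\ta)<0$, $\tV''(\ta+)>0$, and $(\rho-L)\tV=g\ind_{\{x>\ta\}}$.

The competitor arrives at a time $\zeta\in(0,\infty]$, independent of $X$. We call a law of $\zeta$ a \emph{belief} if its survival function has the form
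\[
S(t)=\mathbb{P}(\zeta>t)=\exp\Big(-\int_0^t\lambda(s)\,ds\Big),\qquad \lambda\ge0\ \text{ bounded and continuous}.
\]
Put $\delta(t)=e^{-\rho t}S(t)$. If no competitor has arrived by time $t$, the firm's value is
\begin{align}
V(t,x)&=\sup_{\tau\ge t}\E_{t,x}\left[\int_t^{\tau\wedge\zeta}e^{-\rho(s-t)}f(X_s)\,ds+\ind_{\{\zeta<\tau\}}e^{-\rho(\zeta-t)}\tV(X_\zeta)\,\Big|\,\zeta>t\right]\notag\\
&=\sup_{\tau\ge t}\E_{t,x}\left[\int_t^\tau\frac{\delta(s)}{\delta(t)}\big(f(X_s)+\lambda(s)\tV(X_s)\big)\,ds\right].\label{eq:V}
\end{align}

For a constant hazard rate $\lambda$, the optimal strategy is a constant threshold $a^*(\lambda)$, with $a^*(0)=\alpha K\ta/\beta$. \citet[Proposition 3.4 and Corollary 3.5]{LL} show that $a^*(\lambda)>\ta$ for all large $\lambda$ if
\begin{equation}\label{eq:alpha}
K>\beta\qquad\text{and}\qquad \alpha>\alpha_0^\infty:=\left(1+\frac{\rho(1-k_1)}{k_1(\rho-\mu)}\Big(1-\frac K\beta\Big)\right)^{-1}.
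\end{equation}
By \eqref{eq:tV}, condition \eqref{eq:alpha} is equivalent to $\ell(\ta)<0$.

\section{Optimal Abandonment Timing Problem}\label{sec:exit}

Under a general belief, the threshold depends on the age of the firm.

\begin{proposition}\label{prop:forward}
For every belief there is a function $b$, bounded and bounded away from zero, such that $V(t,x)>0$ exactly when $x>b(t)$. The time
\[
\tau_b=\inf\{s\ge t:X_s\le b(s)\}
\]
is optimal in \eqref{eq:V}. At each $t$, either $b(t)\le\ta$ or $\ell(b(t))<0$. If $\lambda$ is Lipschitz with constant $\Lambda$, then $\log b$ is Lipschitz with constant $\Lambda/(\rho-\mu)$.
\end{proposition}

We call $b$ the \emph{boundary} of the belief. The last assertion covers, for example, seasonal arrival rates that are Lipschitz in time, and Bayesian learning about a constant rate with a bounded prior. Lipschitz regularity of stopping boundaries in other settings is studied by \citet{DS}.

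We say that a time $t$ is \emph{low} if $b(t)\le\ta$. Low times have a simple economic meaning.

\begin{proposition}\label{prop:low}
Suppose that the boundary $b$ is locally Lipschitz. Then $t$ is low if and only if $V(t,x)\ge\tV(x)$ for all $x$. In that case, $V(t,x)-\tV(x)$ is nondecreasing in $x$.
\end{proposition}

At a low time, the competitor's arrival cannot benefit the firm at any price. At other times it benefits a firm close to abandonment, because the fixed cost falls from $K$ to $\beta$.

\section{Belief Identification Problem}\label{sec:inverse}

We now take the boundary as given. Let $\cI(b)$ be the set of beliefs whose boundary equals $b$ on $[0,\infty)$, and define the first low time
\[
t_0=\inf\{t\ge0:b(t)\le\ta\}\in[0,\infty].
\]

\begin{theorem}\label{thm:main}
Let $b$ be the boundary of a belief, and suppose that $b$ is locally Lipschitz.

(I) If $t_0<\infty$, all beliefs in $\cI(b)$ have the same hazard rate on $[t_0,\infty)$. In particular, if $b(0)\le\ta$, then $b$ determines the belief.

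(II) The set $\cI(b)$ is convex, and two of its members coincide if they give the same value to $\E[e^{-\rho\zeta}]$. Hence $\cI(b)$ is a point or a line segment, possibly without its endpoints.
\end{theorem}

Neither $b$ nor $\lambda$ is required to be monotone or to converge, and $b$ may cross $\ta$ infinitely often.

To see why $\ta$ plays a special role, evaluate the pricing equation formally at the boundary:
\[
-\big(\delta'(t)+\rho\delta(t)\big)\tV(b(t))=\delta(t)\big(K-b(t)\big)-\tfrac12\sigma^2b(t)^2\,\delta(t)V_{xx}(t,b(t)+).
\]
For a given $b$, the last term is a linear functional of the future values of $\delta$. At low times the left side vanishes, and $\delta(t)$ is a weighted average of its future values. At other times the equation contains $\delta'(t)$, which leaves room for a constant of integration. Each excursion of $b$ above $\ta$ could thus add a free parameter. Theorem \ref{thm:main} shows that only an excursion already under way at time $0$ can do so, and that the infinite horizon adds no further freedom. The next result shows that the parameter is really there.

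\begin{theorem}\label{thm:sharp}
Let $b$ be locally Lipschitz with $0<t_0<\infty$. If $\cI(b)$ contains a belief whose hazard rate is positive on $[0,t_0]$, then $\cI(b)$ is a nondegenerate segment, and this belief is an interior point of it.
\end{theorem}

\begin{table}[h]
\centering
\begin{tabular}{|l|l|}
\hline
First low time & Beliefs consistent with the boundary\\
\hline\hline
$t_0=0$ & Exactly one\\
$0<t_0<\infty$ & A segment, with a common hazard rate on $[t_0,\infty)$\\
$t_0=\infty$ & At most a segment\\
\hline
\end{tabular}
\caption{Identification from a locally Lipschitz boundary generated by a positive hazard rate.}
\end{table}

We record two consequences of Theorem \ref{thm:main}.

\begin{corollary}\label{cor:main}
Let $b$ be the locally Lipschitz boundary of a belief.

(I) If $K\le\beta$, or if $K>\beta$ and $\alpha\le\alpha_0^\infty$, then $b$ determines the belief.

(II) Any two beliefs in $\cI(b)$ can be labeled so that
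\[
\E_1[e^{-\rho(\zeta-t)}\mid\zeta>t]\ \ge\ \E_2[e^{-\rho(\zeta-t)}\mid\zeta>t]\qquad\text{for all }t\ge0 .
\]
\end{corollary}

The condition in (I) says that competition lowers the profit rate at every price above $\ta$. By (II), two firms that share a strategy never trade places as to which one sees competition as more imminent.

\section{Constant Thresholds and Examples}\label{sec:examples}

\subsection{Constant Thresholds}

A constant threshold suggests a memoryless arrival time. We can list the exceptions. Let $p(\lambda)>1$ be the positive root of $\frac12\sigma^2p(p-1)+\mu p=\rho+\lambda$, and define
\begin{equation}\label{eq:Phi}
\Phi_x(\lambda)=\int_1^\infty\big(f(xz)+\lambda\tV(xz)\big)z^{-p(\lambda)-1}\,dz,\qquad x>0,\ \lambda\ge0 .
\end{equation}

\begin{proposition}\label{prop:flat}
A belief has the constant boundary $x$ if and only if its survival function has one of the following forms:
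\begin{itemize}
\item[(a)] $S(t)=e^{-\lambda t}$, with $\Phi_x(\lambda)=0$;
\item[(b)] $S(t)=we^{-\lambda t}+(1-w)e^{-\lambda't}$, with $w\notin\{0,1\}$, $\lambda\neq\lambda'$ and $\Phi_x(\lambda)=\Phi_x(\lambda')=0$;
\item[(c)] $S(t)=(1+wt)e^{-\lambda t}$, with $w\ne0$ and $\Phi_x(\lambda)=\Phi_x'(\lambda)=0$.
\end{itemize}
If $x\le\ta$, only (a) occurs. The function $a^*$ takes each value at most twice, and each value in $(0,\ta]$ at most once.
\end{proposition}

For an explicit example, take $\sigma=0.2$, $\mu=0.02$, $\rho=0.08$, $K=21$, $\alpha=8/21$ and $\beta=4$. Then $\ta=5.25$, $p(0)=2$ and $p(0.1)=3$. At $x=10.5$,
\[
\Phi_x(0)=\int_1^\infty\Big(\frac{21}{2}z-21\Big)\frac{dz}{z^3}=0,\qquad
\Phi_x(0.1)=\int_1^\infty\Big(\frac{103}{6}z-26+\frac{5}{12z^2}\Big)\frac{dz}{z^4}=0 .
\]
A firm that never expects competition abandons at $10.5$, and so does a firm with arrival rate $0.1$. The same is true of a firm that puts any prior on these two hypotheses. This last firm keeps revising its belief while no competitor appears, yet it never changes its threshold.

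\subsection{Occurrence of Ambiguity}

The ambiguity in Theorem \ref{thm:sharp} and that in Proposition \ref{prop:flat}(b) both arise on an open set of parameters. This set contains the parameters of Figure 4(c) in \citet{LL}.

\begin{corollary}\label{cor:examples}
Suppose that $K>\beta$ and $\alpha_0^\infty<\alpha<\beta/K$.

(I) The function $a^*$ has a maximum larger than $\ta$. Every level strictly between $\ta$ and this maximum is the threshold of exactly two constant hazard rates.

(II) There is a positive, bounded, Lipschitz hazard rate whose boundary has $0<t_0<\infty$.
\end{corollary}

\section{Concluding Remarks}\label{sec:end}

In the lognormal model with linear profits and bounded continuous hazard rates, a locally Lipschitz abandonment boundary reveals the firm's belief about competition up to at most one number. For positive hazard rates and boundaries that have a low time, the belief is fully revealed exactly when $b(0)\le\ta$.

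Several questions remain. We have not treated $\alpha=1$, unbounded hazard rates, or arrival laws with atoms at finite times. For a nonconstant boundary that stays above $\ta$, we have no criterion that separates a point from a segment. Our results use the whole boundary, so empirical work would need stability estimates for a finite observation window. Finally, it would be interesting to know whether the entry threshold of \citet{LL} supplies the missing number.

\appendix
\section{Appendix}

The letter $C$ denotes a positive constant that may change from line to line.

\subsection{Proof of Proposition \ref{prop:forward}}

Write $X_s=xY_s$ with $Y_t=1$. For each stopping time of $Y$, the payoff in \eqref{eq:V} is convex and nondecreasing in $x$, and hence so is $V$. After shifting the initial time to $0$, dominated convergence shows that the payoffs are continuous in $(t,x)$, uniformly in the stopping time. Thus $V$ is continuous. By the general theory \citep[Chapter I]{PS}, the first entry into $\{V=0\}$ is optimal, and the discounted value plus the accumulated payoff is a martingale up to that time.

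Let $\widehat V$ be the function \eqref{eq:tV} with $(\alpha,\beta)$ replaced by $(1,K\wedge\beta)$. Then $\widehat V\ge\tV$ and $(\rho+\lambda-L)\widehat V\ge f+\lambda\tV$, so It\^o's formula gives $V\le\widehat V\le x/(\rho-\mu)$. Therefore $V$ vanishes for small $x$, uniformly in $t$. By convexity, the slopes of $V(t,\cdot)$ and $\tV$ lie in $[0,1/(\rho-\mu)]$.

For $x>\ta$, let $\widetilde\tau$ be the hitting time of $\ta$. It\^o's formula gives $\delta(t)\tV(x)=\E_{t,x}\int_t^{\widetilde\tau}\delta\,(g+\lambda\tV)\,ds$. Using $\widetilde\tau$ in \eqref{eq:V}, we get
\begin{equation}\label{eq:Wlow}
W(t,x):=\delta(t)\big(V(t,x)-\tV(x)\big)\ge\E_{t,x}\int_t^{\widetilde\tau}\delta(s)\ell(X_s)\,ds .
\end{equation}
If $\ell(\ta)\ge0$, the right side is positive. If $\ell(\ta)<0$, then $\mu>0$ gives
$\E_{t,x}[\ell(X_s)\ind_{\{s<\widetilde\tau\}}]\ge\E_{t,x}[\ell(X_{s\wedge\widetilde\tau})]>\ell(x)$ for $s>t$. Since also $W(t,\ta)\ge0$, we have
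\begin{equation}\label{eq:Rpos}
W(t,x)>\ell(x)\int_t^\infty\delta(s)\,ds\qquad\text{for }x\ge\ta,\quad\text{if }\ell(\ta)<0 .
\end{equation}
In both cases $W>0$, and hence $V>0$, wherever $x>\ta$ and $\ell(x)\ge0$. This proves all assertions except the last.

Consider two hazard rates with $|\lambda_1-\lambda_2|\le\varepsilon$, and let $\tau$ be optimal for $V_1(t,x)$. Changing the discount factor in the martingale property gives
\[
V_1(t,x)=\E_{t,x}\int_t^\tau\frac{\delta_2(s)}{\delta_2(t)}\Big(f+\lambda_2\tV+(\lambda_1-\lambda_2)(\tV-V_1)\Big)(s,X_s)\,ds .
\]
With $\kappa=1+\varepsilon/(\rho-\mu)$, the last term in the bracket is at most $f(\kappa X_s)-f(X_s)$. Hence $V_1(t,x)\le V_2(t,\kappa x)$, and so $b_2\le\kappa b_1$. By symmetry,
\begin{equation}\label{eq:stab}
|\log b_1-\log b_2|\le\varepsilon/(\rho-\mu).
\end{equation}
Apply this to $\lambda$ and its translates. \qed

\subsection{The Linear Problem}

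Fix a positive, locally Lipschitz function $b$, and put
\[
\cC=\{(t,x):x>b(t)\},\qquad\cD=\{(t,x):0<x\le b(t)\},\qquad\cL=\partial_t+L,\qquad h=f-g\ind_{\{x>\ta\}} .
\]
Thus $h=\ell$ above $\ta$. Since $g(\ta)<0$, the jump of $h$ at $\ta$ is upward, and $h(y)-h(x)\ge(1-\alpha)(y-x)$ for $x<y$.

We call a function $v$ \emph{regular} on a time interval if $v$ and $v_x$ are continuous, $v_x$ is bounded on compact time intervals, and, in $\cC$ before the terminal time, $v$ is the sum of a $C^{1,2}$ function and a term $d(t)\tV(x)$ with $d\in C^1$. At $x=\ta$, second derivatives are taken from the left. A \emph{solution} is a pair $(\delta,W)$, with $\delta\in C^1$ of any sign and $W$ regular, such that
\begin{equation}\label{eq:lin}
\cL W=-\delta h\ \text{ in }\cC,\qquad W=-\delta\tV\ \text{ in }\cD .
\end{equation}
Equivalently, $U=W+\delta\tV$ vanishes in $\cD$ and satisfies $\cL U=-(\delta f+\varphi\tV)$ in $\cC$, where $\varphi=-\delta'-\rho\delta$. Solutions form a vector space.

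We use two forms of Dynkin's formula. Let $v$ be regular with $\cL v=-F$ in $\cC$, where $F$ has linear growth, locally uniformly in time. If $v=0$ in $\cD$, then for bounded stopping times $\tau$,
\begin{equation}\label{eq:D1}
v(t,x)=\E_{t,x}\Big[v(\tau,X_\tau)+\int_t^\tau(F\ind_\cC)(s,X_s)\,ds\Big].
\end{equation}
Indeed, $v=v_x=0$ on the graph of $b$. Integrating by parts over $\{x>b(s)+\varepsilon\}$ and letting $\varepsilon\downarrow0$ gives $\cL v=-F\ind_\cC$ in distributions, and \eqref{eq:D1} follows by mollification in $(t,\log x)$.

Next, with no condition on $v$ in $\cD$, suppose that $F(s,y)-F(s,x)\ge j(s)(y-x)$ for $b(s)<x<y$, with $j$ continuous. Apply Dynkin's formula to $v(s,\kappa X_s)-v(s,X_s)$, divide by $\kappa-1$, and let $\kappa\downarrow1$. For bounded $\tau\le\tau_b$, this gives
\begin{equation}\label{eq:D2}
xv_x(t,x)\ge\E_{t,x}\Big[X_\tau v_x(\tau,X_\tau)+\int_t^\tau j(s)X_s\,ds\Big].
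\end{equation}

We also need Hopf's lemma in the following form.

\begin{lemma}\label{lem:hopf}
Let $t<T$, $x_1>b(t)$ and $O=\{(s,x)\in\cC:t\le s<T,\ x<x_1\}$. Let $v$ be continuous and nonnegative on $\overline O$, with $v(t,x_1)>0$. If $v(s,X_s)$ is a supermartingale until the exit from $O$, then there is $\eta>0$ such that $v(t,x)\ge\eta\,(x-b(t))$ for $b(t)<x<x_1$.
\end{lemma}

\begin{proof}
Decrease $T$ so that $b(s)<x_1$ and $v(s,x_1)$ is bounded away from zero on $[t,T]$. Let $\Lambda$ be a Lipschitz constant of $\log b$ there. The process $\log(X_s/b(t))-\Lambda(s-t)$ is a Brownian motion with constant drift, started at $y=\log(x/b(t))$. With probability at least $y/C$, it reaches $\log(x_1/b(t))$ before it reaches $0$ and before time $T$. On this event, $X$ leaves $O$ at the level $x_1$.
\end{proof}

\begin{lemma}\label{lem:equiv}
A belief has boundary $b$ if and only if its function $\delta$ belongs to a solution $(\delta,W)$ on $[0,\infty)$ with $|W_x|\le Ce^{-\rho t}$. In that case $W=\delta(V-\tV)$ and $|W_x|\le\delta/(\rho-\mu)$.
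\end{lemma}

\begin{proof}
Put $F=\delta(f+\lambda\tV)$, and suppose that the boundary is $b$. As $F$ is continuous, and Lipschitz in $x$, the martingale property and interior regularity show that $U=\delta V$ is $C^{1,2}$ in $\cC$ with $\cL U=-F$. Let $\tau_x$ be optimal from $x>b(t)$. The same stopping time has a nonpositive payoff from $b(t)$, so
\[
0\le V(t,x)\le C\,(x-b(t))\,\E\int_t^{\tau_x}e^{-\rho(s-t)}Y_s\,ds .
\]
Since $b$ is locally Lipschitz, $\tau_x\downarrow t$ almost surely as $x\downarrow b(t)$. Hence $V(t,\cdot)$ is differentiable everywhere. Convexity and the continuity of $V$ then make $V_x$ jointly continuous. The bound on $W_x$ follows from the slope bounds in the proof of Proposition \ref{prop:forward}.

Conversely, take such a solution and let $U=W+\delta\tV$. Apply \eqref{eq:D2} with $j=\delta$ and $\tau=\tau_b\wedge T$, and let $T\to\infty$. This gives $U_x>0$, and hence $U>0$, in $\cC$. If $F(t,b(t))>0$, Lemma \ref{lem:hopf} would contradict $U_x(t,b(t))=0$. So $F\le0$ in $\cD$. Now \eqref{eq:D1} shows that $U(t,x)\ge\E_{t,x}\int_t^\tau F\,ds$ for all $\tau$, with equality for $\tau_b$. Thus $U=\delta V$, and the boundary is $b$.
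\end{proof}

In the next three subsections, $b$ is the boundary of a belief, so it has the properties in Proposition \ref{prop:forward}. We use the following penalty function. Fix $r\in(\mu,\rho)$ and $q>1$ with $\frac12\sigma^2q(q-1)+\mu q<r$. Given $\bar x$, let $\chi$ be smooth and nondecreasing, equal to $0$ on $(0,\bar x]$ and to $1$ near infinity. For a large constant $C$, the function
\[
\pi(t,x)=e^{-rt}\big(C+\chi(x)x^q\big)
\]
satisfies $\cL\pi<0$ and $\pi_t<0$. It is nondecreasing and superlinear in $x$, and constant in $x$ on $(0,\bar x]$.

\subsection{Proof of Proposition \ref{prop:low}}

We prove a more general statement for later use.

\begin{lemma}\label{lem:shape}
Let $\Omega$ be regular on $[t_1,T]$, with $\cL\Omega=-\theta(t)G(t,x)$ in $\cC$ and $\Omega\le0$ in $\cD$. Here $\theta\ge0$, and $G$ is continuous in $t$, nondecreasing in $x$, and positive for $x\ge\bar x$. Suppose that $\Omega(T,\cdot)^+$ is nondecreasing and that
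\begin{equation}\label{eq:H}
\Omega\ge0\quad\text{wherever}\quad G>0 .
\end{equation}
Then $\Omega(t,\cdot)^+$ is nondecreasing for every $t$. If $t<T$ and $\Omega(t,\cdot)=0$ on $(0,b(t)]$, then $\Omega(t,\cdot)$ is nonnegative and nondecreasing. The same holds for $T=\infty$, with the terminal condition replaced by $|\Omega|\le Ce^{-\rho t}x$.
\end{lemma}

\begin{proof}
Suppose that the first claim fails. For small $\varepsilon>0$, the function
\[
\Xi(t,x,y)=\Omega(t,x)-\Omega(t,y)^+-\varepsilon\pi(t,y),\qquad x\le y,
\]
then attains a positive maximum. At the maximum, $t<T$, $x<y$ and $\Omega(t,x)>0$, so both $(t,x)$ and $(t,y)$ lie in $\cC$. Since $x$ is a local maximum of $\Omega(t,\cdot)$,
\begin{equation}\label{eq:max}
\Omega_t(t,x)\ge-\theta G(t,x)\ge-\theta G(t,y).
\end{equation}
We show in three cases that the right derivative of $\Xi$ in time is positive, which is a contradiction.

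First, let $\Omega(t,y)>0$. Then $y$ is a local minimum of $\Omega+\varepsilon\pi$, so $(\Omega+\varepsilon\pi)_t(t,y)<-\theta G(t,y)$. Combine this with \eqref{eq:max}.

Second, suppose that $\Omega(t,\cdot)$ is negative at some point to the right of $x$. By \eqref{eq:H}, this point lies below $\bar x$, so we may move $y$ to it without decreasing $\Xi$. Then $G(t,y)\le0$, and $\Xi_t=\Omega_t(t,x)-\varepsilon\pi_t(t,y)>0$.

In the remaining case, $y$ is a local minimum of $\Omega(t,\cdot)$ with value $0$, so $\Omega_t(t,y)\le-\theta G(t,y)$. We must have $\theta G(t,y)\le0$, since otherwise \eqref{eq:H} would fail at $(s,y)$ for $s$ slightly larger than $t$. The right derivative of $\Omega(\cdot,y)^+$ is therefore at most $-\theta G(t,y)$. By \eqref{eq:max}, that of $\Xi$ is at least $-\varepsilon\pi_t>0$.

For the second claim, suppose that $\Omega(t,x_1)<0$. Then $x_1>b(t)$, and $\Omega(s,x_1)<0$ for $s\ge t$ close to $t$. For these $s$ and all $x\le x_1$, we have $\Omega\le0$ by the first claim and $G\le0$ by \eqref{eq:H}. Lemma \ref{lem:hopf}, applied to $-\Omega$, contradicts $\Omega=\Omega_x=0$ at $(t,b(t))$.
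\end{proof}

Now take $\Omega=W=\delta(V-\tV)$, $\theta=\delta$, $G=h$ and $T=\infty$. Condition \eqref{eq:H} holds for $x\le\ta$ because $W=\delta V$ there, and for $x>\ta$ by \eqref{eq:Wlow} and \eqref{eq:Rpos}. At a low time, $W(t,\cdot)$ vanishes on $(0,b(t)]$, so it is nonnegative and nondecreasing. At any other time, $W(t,b(t))<0$. This proves Proposition \ref{prop:low}. \qed

\subsection{Proof of Theorem \ref{thm:main} and Corollary \ref{cor:main}}

We first establish three lemmas. Let $(\delta_0,W_0)$ be the solution of a reference belief in $\cI(b)$, and set
\[
A_0(t)=\int_t^\infty\delta_0(s)\,ds,\qquad R_0=W_0-A_0\ell .
\]
If $(\delta,W)$ is any solution and $A'=-\delta$, then
\begin{equation}\label{eq:R}
\cL(W-A\ell)=-\mu(1-\alpha)xA\qquad\text{in }\cC\cap\{x>\ta\}.
\end{equation}
Suppose that $\ell(\ta)<0$. Then $\ell<0$ in $\cD$ by Proposition \ref{prop:forward}. The hazard rate is bounded, so $\delta_0\le CA_0$. Together with \eqref{eq:Rpos}, this yields $k_0>0$ such that
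\begin{equation}\label{eq:k0}
0<k_0R_0(t,x)\le\mu(1-\alpha)xA_0(t)\qquad\text{for }t\ge0,\ x\ge\ta .
\end{equation}

\begin{lemma}\label{lem:pos}
Let $\ell(\ta)<0$. Let $\Psi$ be regular on $[t_1,T]$, with $\cL\Psi\le0$ in $\cC\cap\{x>\ta\}$ and
\[
\Psi=-d(t)\tV-m(t)\ell\ \text{ in }\cD,\qquad\text{where }m\ge0 .
\]
Suppose that $\Psi(\cdot,\ta)\ge0$, and that $\Psi(T,x)\ge0$ for $x\ge\ta$. Then $\Psi\ge0$ for $x\ge\ta$.

If also $\Psi(T,x)>0$ for large $x$, then $\Psi>0$ in $\cC\cap\{x>\ta,\ t<T\}$. If, in addition, $b\ge\ta$ on $[t_1,T]$, then there is no $t<T$ with $m(t)=d(t)\tV(b(t))=0$.
\end{lemma}

\begin{proof}
Take $\bar x>\sup b$. If the first claim fails, then for small $\varepsilon>0$ the function $\Psi+\varepsilon\pi$ has a negative minimum over $\{x\ge\ta\}$, at a point with $t<T$ and $x>\ta$. The point is not in $\cC$, where $\cL(\Psi+\varepsilon\pi)<0$. In $\cD$, the inequality $\Psi<0$ forces $d>0$, and then $(\Psi+\varepsilon\pi)_x=-d\tV'-(1-\alpha)m<0$. This is impossible at a minimum.

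Strict positivity follows from the supermartingale property, because $X$ can stay in $\cC\cap\{x>\ta\}$ and end at a large value. At a time as in the last claim, $\Psi=\Psi_x=0$ at $(t,b(t))$, contrary to Lemma \ref{lem:hopf}.
\end{proof}

The next lemma is a comparison principle for periods in which $b\ge\ta$. It requires a condition at both ends of the period.

\begin{lemma}\label{lem:high}
Let $\ell(\ta)<0$ and $b\ge\ta$ on $[t_1,T]$. Let $(\delta,W)$ be a solution there, let $A'=-\delta$, and put $R=W-A\ell$ and $Q=A/A_0$. Let $c$ solve $c'=k(c-Q)$ for a constant $k\in[0,k_0]$. Suppose that $R(T,x)\ge c(T)R_0(T,x)$ for $x\ge\ta$, and that at least one of the following holds:
\[
Q(t_1)\ge c(t_1),\qquad b(t_1)=\ta,\qquad Q'(t_1)=0 .
\]
Then $Q\ge c$ on $[t_1,T]$, and $R\ge cR_0$ on $[t_1,T]\times[\ta,\infty)$.
\end{lemma}

\begin{proof}
The function $\Psi=R-cR_0$ has the form required in Lemma \ref{lem:pos}, with $d=\delta-c\delta_0$ and $m=A_0(Q-c)$. Also $\Psi(t,\ta)=-m(t)\ell(\ta)$, so $Q(T)\ge c(T)$. By \eqref{eq:R},
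\[
\cL\Psi=-(Q-c)\big(\mu(1-\alpha)xA_0-kR_0\big)\qquad\text{in }\cC .
\]
In view of \eqref{eq:k0}, Lemma \ref{lem:pos} applies as soon as $Q\ge c$. It suffices to prove this inequality.

Suppose that it fails. Replace $c$ by $c-\varepsilon e^{kt}$, which solves the same equation, with $\varepsilon>0$ chosen so that $\min(Q-c)=0$. Let the minimum be attained at $s$. Then $s<T$, $m(s)=0$, and $\Psi(T,x)>0$ for $x\ge\ta$. Since $A_0Q'=Q\delta_0-\delta$, we have $d(s)=-A_0(s)Q'(s)$. If $s>t_1$, then $Q'(s)=c'(s)=0$. If $s=t_1$, the first of the three conditions did not hold, so one of the other two does. In all cases $d(s)\tV(b(s))=0$, which contradicts Lemma \ref{lem:pos}.
\end{proof}

The last lemma is the main step. It carries a comparison from one low time back to an earlier one, whatever the boundary does in between. Let $C_0=1/((1-\alpha)(\rho-\mu))$.

\begin{lemma}\label{lem:mixed}
Let $t_1<T$ be low times, and let $(\delta,W)$ be a solution on $[t_1,T]$. Put $N(t)=A_0(t)+C_0\delta_0(t_1)$, and let $c$ solve
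\begin{equation}\label{eq:c}
Nc'=c\delta_0-\delta .
\end{equation}
Suppose that $\delta(T)\ge c(T)\delta_0(T)$ and that $(W-cW_0)(T,\cdot)$ is nondecreasing. Then $\delta\ge c\delta_0$ on $[t_1,T]$, and $(W-cW_0)(t_1,\cdot)$ is nondecreasing.
\end{lemma}

\begin{proof}
For $\varepsilon\ge0$, the function $c_\varepsilon=c-\varepsilon/N$ also solves \eqref{eq:c}. Put
\[
\theta_\varepsilon=-c_\varepsilon'=\theta_0+\varepsilon\delta_0/N^2,\qquad\Omega_\varepsilon=W-c_\varepsilon W_0,\qquad G=Nh-W_0 .
\]
By \eqref{eq:lin} and \eqref{eq:c},
\[
\cL\Omega_\varepsilon=-\theta_\varepsilon G\ \text{ in }\cC,\qquad\Omega_\varepsilon=-N\theta_\varepsilon\tV\ \text{ in }\cD .
\]
The choice of $C_0$ and the bound in Lemma \ref{lem:equiv} give
\begin{equation}\label{eq:G}
G(t,y)-G(t,x)\ge(1-\alpha)A_0(t)(y-x)\qquad\text{for }x<y .
\end{equation}
By Proposition \ref{prop:low}, $\Omega_\varepsilon(T,\cdot)=\Omega_0(T,\cdot)+\varepsilon W_0(T,\cdot)/N(T)$ is a sum of two nonnegative nondecreasing functions.

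\medskip\noindent\emph{Step 1. If $\varepsilon>0$ and $\theta_\varepsilon\ge0$ on $[t,T]$, then \eqref{eq:H} holds for $\Omega_\varepsilon$ on $[t,T]$, so that Lemma \ref{lem:shape} applies there.}

If $\ell(\ta)\ge0$, all times are low and $\Omega_\varepsilon=0$ in $\cD$. Then \eqref{eq:D2} shows that $\Omega_\varepsilon$ is nondecreasing in $x$, and hence nonnegative.

Let $\ell(\ta)<0$. For $x\le\ta$ we have $h<0\le W_0$, and for $x>\ta$ we have $G=C_0\delta_0(t_1)\ell-R_0$. Thus $G<0$ wherever $\ell\le0$. By \eqref{eq:G}, $G(s,\cdot)$ has a unique zero $\xi(s)$. It is continuous in $s$ and satisfies $\ell(\xi(s))>0$, so $\xi(s)>\max(\ta,b(s))$. By \eqref{eq:Rpos}, $\Omega_\varepsilon(T,x)>0$ for $x\ge\xi(T)$.

If $\Omega_\varepsilon(s,\xi(s))\ge0$ on an interval $[t',T]\subset[t,T]$, then Dynkin's formula in $\{x>\xi(s)\}$ gives \eqref{eq:H} on that interval. It is therefore enough to show that $\Omega_\varepsilon(s,\xi(s))$ has no zero in $[t,T]$. Suppose that $t'<T$ is its last zero. Lemma \ref{lem:shape} applies on $[t',T]$ and gives $\Omega_\varepsilon(s,\ta)\ge0$ at low times. At the other times, $\Omega_\varepsilon(s,\ta)=0$. Define
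\[
m=N\big(c_\varepsilon-c_\varepsilon(T)\big)\ge0,\qquad\Psi=W-c_\varepsilon(T)W_0-m\ell .
\]
Then $m'=-(\delta-c_\varepsilon(T)\delta_0)$, so $\cL\Psi\le0$ in $\cC\cap\{x>\ta\}$ by \eqref{eq:R}. Moreover,
\[
\Psi=\Omega_\varepsilon-(m/N)\,G\qquad\text{for }x>\ta .
\]
Hence $\Psi(\cdot,\ta)\ge0$ on $[t',T]$, and $\Psi(T,\cdot)=\Omega_\varepsilon(T,\cdot)$. Lemma \ref{lem:pos} gives $\Omega_\varepsilon(t',\xi(t'))=\Psi(t',\xi(t'))>0$, a contradiction.

\medskip\noindent\emph{Step 2. We have $\theta_0\ge0$ on $[t_1,T]$.}

Suppose not. The function $Z=N^2\theta_0/\delta_0$ is $C^1$ by \eqref{eq:c}, and $Z(T)\ge0$. By Sard's theorem, it has a regular value in $(\min Z,0)$. At the last time it takes this value, $Z'>0$ and all later values of $Z$ are larger. The same is true at nearby times. So there is an open interval $J\subset(t_1,T)$ such that, for each $t\in J$ and $\varepsilon=-Z(t)>0$,
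\begin{equation}\label{eq:cross}
\theta_\varepsilon(t)=0,\qquad\theta_\varepsilon>0\ \text{ on }(t,T],\qquad\theta_\varepsilon<0\ \text{ just before }t .
\end{equation}
By Step 1 and Lemma \ref{lem:shape}, $\Omega_\varepsilon(s,\cdot)$ is nonnegative and nondecreasing for $s=t$ and for all low times $s\in[t,T]$. There are two cases.

Suppose first that some $t\in J$ is not low. Then $\ell(\ta)<0$. Let $t_2\ge t_1$ be the last low time before $t$, so that $b(t_2)=\ta$. Apply Lemma \ref{lem:high} on $[t_2,t]$, with $k=0$ and zero comparison function, to the solution
\[
\big(\delta-c_\varepsilon(t)\delta_0,\ W-c_\varepsilon(t)W_0\big),\qquad\text{with}\quad A(s)=N(s)\big(c_\varepsilon(s)-c_\varepsilon(t)\big).
\]
The terminal condition holds because $R(t,\cdot)=\Omega_\varepsilon(t,\cdot)\ge0$. We obtain $c_\varepsilon(s)\ge c_\varepsilon(t)$ on $[t_2,t]$. But $c_\varepsilon'>0$ just before $t$ by \eqref{eq:cross}, a contradiction.

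Suppose instead that all times in $J$ are low. Take $t<t'$ in $J$ and $\varepsilon=-Z(t)$. On $[t,t']$, the function $\Omega_\varepsilon$ vanishes in $\cD$, and $v=x\,\partial_x\Omega_\varepsilon$ is nonnegative. By \eqref{eq:D2}, \eqref{eq:G} and \eqref{eq:cross}, $v$ satisfies the hypotheses of Lemma \ref{lem:hopf}. Hence, for some $\eta>0$,
\begin{equation}\label{eq:kink}
\partial_x\Omega_\varepsilon(t,x)\ge\eta\,(x-b(t))\qquad\text{for $x$ slightly above }b(t).
\end{equation}
On the other hand, \eqref{eq:D1} gives
\[
\Omega_\varepsilon(t,x)=\E_{t,x}[\Omega_\varepsilon(t',X_{t'})]+\int_t^{t'}\theta_\varepsilon(s)\,\E_{t,x}[(G\ind_\cC)(s,X_s)]\,ds .
\]
Both expectations are smooth in $x$. Differentiating the lognormal density shows that the first two derivatives of the second one are $O(1/(s-t))$, locally uniformly in $x$. Since $\theta_\varepsilon(s)=O(s-t)$, it follows that $\Omega_\varepsilon(t,\cdot)\in C^2(0,\infty)$. This function vanishes on $(0,b(t)]$, so its second derivative at $b(t)$ is zero. This contradicts \eqref{eq:kink}.

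\medskip
Step 2 says that $\delta\ge c\delta_0$. By Step 1 and Lemma \ref{lem:shape}, $\Omega_\varepsilon(t_1,\cdot)$ is then nondecreasing for every $\varepsilon>0$. Let $\varepsilon\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
A mixture of two beliefs is a belief, and $\delta$ is linear in the law. So $\cI(b)$ is convex by Lemma \ref{lem:equiv}. Take two members, with solutions $(\delta_j,W_j)$ for $j=1,2$, and use their equal mixture as the reference belief. Put $A_j(t)=\int_t^\infty\delta_j$, $R_j=W_j-A_j\ell$ and $Q_j=A_j/A_0$. Then $\delta_1+\delta_2=2\delta_0$ and $Q_1+Q_2=2$. The two hazard rates agree on an interval exactly when $\delta_1/\delta_0$ is constant there.

\medskip\noindent\emph{Step 1. A final period above $\ta$.}
Suppose that $b>\ta$ on $(t_1,\infty)$, and that $b(t_1)=\ta$ or $Q_1'(t_1)=0$. Then $\ell(\ta)<0$, and $R_j>0$ for $x\ge\ta$. Apply Lemma \ref{lem:high} on $[t_1,T]$ with $k=k_0$ and $c(T)=0$, and let $T\to\infty$. This gives
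\[
Q_j(t)\ge\int_t^\infty k_0e^{-k_0(s-t)}Q_j(s)\,ds,\qquad t\ge t_1,\quad j=1,2 .
\]
Both sides sum to $2$ over $j$, so equality holds. Differentiating gives $Q_j'=0$. Hence $\delta_j/\delta_0$ is constant on $[t_1,\infty)$.

\medskip\noindent\emph{Step 2. Proof of (I) when there is a last low time $T$.}
By Step 1, $\delta_j=\kappa_j\delta_0$ on $[T,\infty)$ with $\kappa_1+\kappa_2=2$. The value functions then agree at time $T$, so $W_j(T,\cdot)=\kappa_jW_0(T,\cdot)$. If $T>t_0$, apply Lemma \ref{lem:mixed} on $[t_0,T]$ with $c_j(T)=\kappa_j$. It gives $\delta_j\ge c_j\delta_0$, while \eqref{eq:c} gives $c_1+c_2\equiv2$. So $\delta_j=c_j\delta_0$, and then $c_j'=0$ by \eqref{eq:c}.

\medskip\noindent\emph{Step 3. Proof of (I) when the low times are unbounded.}
Choose low times $t_0=T_0<T_1<\cdots$ with $T_{i+1}\ge T_i+1$. On $[T_i,T_{i+1})$, define
\[
k(t)=\frac{\delta_0(t)}{A_0(t)+C_0\delta_0(T_i)}\le\frac1{C_0}.
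\]
We have $A_0\le\delta_0/\rho$ and the hazard rate is bounded, so $k$ is bounded away from zero on $\bigcup_i[T_i,T_i+1)$. Hence $\int_{t_0}^\infty k=\infty$.

Fix $n$, and solve $c_j'=k(c_j-\delta_j/\delta_0)$ on $[t_0,T_n]$ with $c_j(T_n)=0$. By Proposition \ref{prop:low}, $W_j(T_n,\cdot)$ is nondecreasing. We can therefore apply Lemma \ref{lem:mixed} successively on $[T_{n-1},T_n],\dots,[T_0,T_1]$, and obtain $\delta_j/\delta_0\ge c_j$. Summing the two equations gives
\[
0\le\frac{\delta_j(t)}{\delta_0(t)}-c_j(t)\le2-c_1(t)-c_2(t)=2\exp\Big(-\int_t^{T_n}k(s)\,ds\Big).
\]
As $n\to\infty$, both $\delta_j/\delta_0-c_j$ and $c_j'$ tend to zero locally uniformly. So $\delta_j/\delta_0$ is constant on $[t_0,\infty)$.

\medskip\noindent\emph{Step 4. Proof of (II).}
We have $\delta_j(0)=1$ and $\rho A_j(0)=1-\E_j[e^{-\rho\zeta}]$. If the two expectations agree, then $Q_j'(0)=0$. For $t_0=0$ the beliefs coincide by (I), and for $t_0=\infty$ by Step 1. If $0<t_0<\infty$, part (I) gives $R_j(t_0,\cdot)=\kappa_jR_0(t_0,\cdot)$ with $\kappa_1+\kappa_2=2$. Lemma \ref{lem:high}, with $k=0$ and $c=\kappa_j$, gives $Q_j\ge\kappa_j$ on $[0,t_0]$. Again equality must hold, so the beliefs coincide. Finally, a nonempty convex set with an injective affine map to $\mathbb R$ is a point or a segment.
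\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:main}]
The condition in (I) means $\ell(\ta)\ge0$, and then $b(0)\le\ta$ by Proposition \ref{prop:forward}. For (II), suppose that the two conditional expectations agree at some $t$. Theorem \ref{thm:main}(II), applied to the problem started at $t$, shows that they agree at all later times. Their difference is continuous, so it cannot take both signs.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}}

Use the given belief as the reference. Since $b(0)>\ta$, we have $\ell(\ta)<0$. We construct a nonzero solution that vanishes on $[t_0,\infty)$. On $[0,t_0]$, put
\[
\gamma(t)=b(t)-\ta,\qquad\omega(t)=\min_{s\le t}\gamma(s).
\]
Both functions are Lipschitz, positive before $t_0$ and zero at $t_0$. Also $\gamma^2/C\le\tV(b)\le C\gamma^2$. Below, $T\in(t_0/2,t_0)$, and no constant depends on $T$.

\medskip\noindent\emph{Step 1. A solution on $[0,T]$ with $\delta(T)=1$ and $U(T,\cdot)=0$.}
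Given $\varphi\in C[0,T]$, solve $\delta'=-\rho\delta-\varphi$ with $\delta(T)=1$. In the variable $y=\log(x/b(t))>0$, the derivative $u=U_x$ should satisfy
\[
u_t+\tfrac12\sigma^2u_{yy}+\nu(t)u_y+\mu u=-F,\qquad u(t,0)=0,\qquad u(T,\cdot)=0,
\]
where $F=\delta+\varphi\tV'$, and $\nu=\mu+\frac12\sigma^2-b'/b$ is bounded. Use Duhamel's formula for the Dirichlet heat semigroup on the half-line, treating the lower-order terms as sources. It gives a unique solution with bounded $u$ and $u_y$. Gronwall's inequality for weakly singular kernels gives, in the supremum norm,
\begin{equation}\label{eq:grad}
\|u_y(t)\|\le\frac{C\|u(t')\|}{\sqrt{t'-t}}+C\int_t^{t'}\frac{\|F(s)\|}{\sqrt{s-t}}\,ds,\qquad t<t'\le T .
\end{equation}
The $L^p$ estimates \citep[Chapter VII]{Lieberman} show that $u$ is a strong solution, and bound local H\"older norms of $u$ and $u_y$, up to $y=0$, in terms of $\sup|F|$.

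Set $U(t,x)=\int_{b(t)}^xu\,dx'$ in $\cC$ and $U=0$ in $\cD$. Integrating the equation for $u$ shows that $\cL U=-(\delta f+\varphi\tV)$ in $\cC$ provided that
\begin{equation}\label{eq:volterra}
\varphi(t)\tV(b(t))=-\delta(t)f(b(t))-\tfrac12\sigma^2b(t)\,u_y(t,0).
\end{equation}
On $[0,T]$, the coefficient $\tV(b)$ is bounded away from zero. By \eqref{eq:grad} with $t'=T$, equation \eqref{eq:volterra} is a weakly singular Volterra equation of the second kind for $\varphi$. Picard iteration gives a continuous solution. By interior regularity, $(\delta,W)=(\delta,U-\delta\tV)$ solves \eqref{eq:lin}.

Since $h=\ell$ in $\cC$ on $[0,T]$, we can apply \eqref{eq:D2} to both $W$ and $-W$. In $\cD$ and at time $T$ we have $W_x=-\delta\tV'$. Therefore
\begin{equation}\label{eq:ubound}
\|u(t)\|\le C\sup_{[t,T]}|\delta| .
\end{equation}

\medskip\noindent\emph{Step 2. Decay near $t_0$.}
Let $A(t)=\int_t^T\delta$, $R=W-A\ell$ and $Q=A/A_0$. Then $R(T,\cdot)=-\tV\le0$. For $t<T$, apply Lemma \ref{lem:high} on $[t,T]$ to $(-\delta,-W)$, with $k=0$ and $c=-Q(t)^+$. It gives $Q\le Q(t)^+$ and $R\le Q(t)^+R_0$ on $[t,T]$. As $Q>0$ just before $T$, it follows that $Q$ is positive and nonincreasing on $[0,T)$. Rescale the solution so that $Q(0)=1$. We claim that
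\begin{equation}\label{eq:decay}
0\le A\le C\omega^9\qquad\text{on }[0,T].
\end{equation}

Fix $t<T$, and put $\Psi=R_0-R/Q(t)$ on $[t,T]$. Then $\Psi\ge0$ for $x\ge\ta$, and $\cL\Psi\le0$ in $\cC$. In $\cD$ we have $\Psi=-d\tV-m\ell$, with $d=\delta_0-\delta/Q(t)$ and $m=A_0(1-Q/Q(t))\ge0$. Using the concavity of $\tV'$, we obtain
\begin{equation}\label{eq:robin}
\Psi_x\le\frac{\tV'}{\tV}\,\Psi\le\frac{2\Psi}{x-\ta}\qquad\text{in }\cD\cap\{x>\ta\}.
\end{equation}
Choose $\eta>0$ with $R_0\ge4\eta$ on $[0,t_0]\times[\ta,\ta+1]$. Then $\Psi(T,\cdot)\ge4\eta$ on $[\ta,\ta+1]$. For $M\ge2$, consider the barrier
\[
\psi(s,x)=\eta\big(e^{M(x-z(s))}-1\big),\qquad z=\ta+\tfrac34\gamma,
\]
on the rectangle $[t,T]\times[\ta,\ta+1/M]$. It is at most $2\eta$, and it is negative at $x=\ta$. For large $M$ we have $\cL\psi>0$, where the time derivative is the lower right Dini derivative.

There is $t_M<t_0$, independent of $T$, such that $\Psi(s,\ta+1/M)\ge2\eta$ whenever $t_M\le t\le s\le T$. Indeed, choose $t_M$ so that $\gamma<1/(2M)$ on $[t_M,t_0]$, and so that $X$ stays within $1/(2M)$ of its starting point $\ta+1/M$ for a time $t_0-t_M$ with probability at least $1/2$. Then use the supermartingale property.

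Let $t\ge t_M$. A negative minimum of $\Psi-\psi$ on the rectangle cannot lie at time $T$, at either extreme value of $x$, or in $\cC$. At a negative minimum in $\cD$, we would have $\psi>\Psi\ge0$ and $\psi_x=\Psi_x$. Then $0<x-z\le\gamma/4$, and the convexity of $\psi$ together with \eqref{eq:robin} gives
\[
\psi_x\ge\frac{4\psi}{\gamma}>\frac{8\Psi}{3\gamma}\ge\Psi_x ,
\]
a contradiction. So $\Psi\ge\psi$. At $(t,b(t))$, this implies
\[
-A_0(t)\tV(b(t))\,\frac{Q'(t)}{Q(t)}\ge\frac{\eta M\gamma(t)}4 .
\]
Thus $-Q'/Q\ge M/(C\gamma)$ on $[t_M,T)$, with $C$ independent of $M$. Since $\gamma$ is Lipschitz, we can fix $M$ so large that $Q/\gamma^9$ is nonincreasing there. On $[0,t_M]$, $\gamma$ is bounded away from zero. Hence $Q\le C\gamma^9$ on $[0,T]$, and \eqref{eq:decay} follows because $Q$ is nonincreasing.

\medskip\noindent\emph{Step 3. Bounds on $\delta$ and $\delta'$.}
Let $N_1=\max_{[0,T]}|\delta|/\omega^5$ and $N_2=\max_{[0,T]}|\delta'|/\omega$. Given $t$, put $\Delta=\varepsilon\omega(t)^4$. For small $\varepsilon$, the function $\omega$ changes by at most a factor of two within distance $\Delta$ of $t$. Use \eqref{eq:grad} with $t'=(t+\Delta)\wedge T$, noting that its first term vanishes if $t'=T$. Together with \eqref{eq:volterra} and \eqref{eq:ubound}, this gives
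\[
\omega(t)^2|\delta'(t)|\le C\big(\varepsilon^{-1/2}N_1+\varepsilon^{1/2}N_2\big)\,\omega(t)^3 .
\]
Taking $\varepsilon$ small yields $N_2\le CN_1$.

Next, take a subinterval of $[0,T]$ of length $\Delta$ that contains $t$. The mean value theorem gives $|\delta(t)|\le2\Delta^{-1}\sup|A|+\Delta\sup|\delta'|$, with suprema over this subinterval. By \eqref{eq:decay}, $N_1\le C/\varepsilon+C\varepsilon N_2$. A second choice of small $\varepsilon$ shows that $N_1+N_2\le C$.

\medskip\noindent\emph{Step 4. Conclusion.}
Let $T\uparrow t_0$. The functions $\delta$, $u$ and $u_y$ are locally bounded and equicontinuous before $t_0$, and so is $\delta'$ by \eqref{eq:volterra}. A subsequence converges to a solution on $[0,t_0)$ with
\[
\int_0^{t_0}\delta\,ds=A_0(0)>0,\qquad|\delta|+|\delta'|+|U_x|\le C\omega .
\]
Since $\omega(t_0)=0$, extension by zero gives a solution on $[0,\infty)$. Here the equation for $U$ holds across $t_0$ in distributions, and hence classically.

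The reference hazard rate is positive on $[0,t_0]$. So for small $|\varepsilon|$, the function $(\delta_0+\varepsilon\delta)/(1+\varepsilon\delta(0))$ comes from a belief. By Lemma \ref{lem:equiv}, this belief lies in $\cI(b)$. Different values of $\varepsilon$ give different beliefs, because $\delta$ is nonzero and vanishes after $t_0$. The reference belief is a proper mixture of those with parameters $\varepsilon$ and $-\varepsilon$. Theorem \ref{thm:main}(II) completes the proof. \qed

\subsection{Proof of Proposition \ref{prop:flat}}

Suppose that $S$ has a constant boundary $b\equiv x$. Then $S(t+\cdot)/S(t)$ belongs to $\cI(b)$ for every $t$. By Theorem \ref{thm:main}, the translates of $S$ span a space of dimension at most two, and of dimension one if $x\le\ta$. A finite-dimensional space of $C^1$ functions that is closed under forward translation is closed under differentiation. So $S$ solves a linear differential equation with constant coefficients, of order at most two, and of order one if $x\le\ta$. Positivity excludes nonreal roots, and boundedness excludes negative rates. This leaves the three forms of $S$ in the statement.

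It remains to decide when these forms have boundary $x$. Let
\[
v_\lambda(y)=\E_{0,y}\int_0^{\tau_b}e^{-(\rho+\lambda)s}(f+\lambda\tV)(X_s)\,ds .
\]
This is the solution of $(\rho+\lambda-L)v=f+\lambda\tV$ on $(x,\infty)$ with $v(x)=0$ and linear growth. Variation of constants shows that $v_\lambda$ and $\partial_\lambda v_\lambda$ have bounded derivatives, and that $v_\lambda'(x+)=2\Phi_x(\lambda)/(\sigma^2x)$.

The payoff $\E_{t,y}\int_t^{\tau_b}(\delta f+\varphi\tV)\,ds$ is linear in $S$. For the three forms, it equals $e^{-\rho t}$ times
\[
e^{-\lambda t}v_\lambda,\qquad we^{-\lambda t}v_\lambda+(1-w)e^{-\lambda't}v_{\lambda'},\qquad e^{-\lambda t}\big((1+wt)v_\lambda-w\,\partial_\lambda v_\lambda\big),
\]
respectively. By Lemma \ref{lem:equiv}, the boundary is $x$ exactly when the right derivative of this payoff at $x$ vanishes for all $t$. This gives the conditions on $\Phi_x$. The last assertion follows from Theorem \ref{thm:main}, since distinct exponentials are linearly independent. \qed

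\subsection{Proof of Corollary \ref{cor:examples}}

The function $a^*$ is continuous by \eqref{eq:stab}. We have $a^*(0)=\alpha K\ta/\beta<\ta$, while $a^*(\lambda)>\ta$ for large $\lambda$ by \eqref{eq:alpha}. Since $f+\lambda\tV$ is increasing, $\Phi_{a^*(\lambda)}(\lambda)=0$ implies $\lambda\tV(a^*(\lambda))<K$. Hence $a^*(\lambda)\to\ta$ as $\lambda\to\infty$. Part (I) now follows from the intermediate value theorem and Proposition \ref{prop:flat}.

For (II), choose positive rates with $a^*(\lambda_-)<\ta<a^*(\lambda_+)$. Let $\lambda_n$ equal $\lambda_+$ on $[0,n]$ and $\lambda_-$ on $[n+1,\infty)$, and be linear in between. The boundaries $b_n$ have a common Lipschitz constant, and $b_n(n+1)<\ta$. The value functions $V_n$ converge locally uniformly to the value for the constant rate $\lambda_+$.

Suppose that $b_n(0)\le\ta$ for every $n$. Then all continuation regions contain a fixed open rectangle with $t<1$ and $x<a^*(\lambda_+)$, on which $V_n\to0$. Passing to the limit in distributions in $(\cL-\rho-\lambda_+)V_n=-(f+\lambda_+\tV)$ shows that $f+\lambda_+\tV$ vanishes on an interval. This is impossible, since that function is strictly increasing. So $b_n(0)>\ta$ for some $n$, and this boundary has $0<t_0<\infty$. \qed

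\end{document}
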